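# The Sample-Memory Curve of the Coin Problem from Nested Precision-Recall Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find the sign of the bias $\pm\gamma$ of a coin with only $w$ memory states. With $\ell=\ln(1/\gamma)$, we prove for every $w\ge3$ that the answer is
$$\Big(\frac1{\gamma^{2}}+\frac1{w\gamma^{3}}\Big)e^{\Theta(\Lambda)+O(1)},\qquad 
\Lambda=\begin{cases}w\,\gamma^{-1/(w-2)}&\text{if }w\le\ell,\\ \ell^{7/3}w^{-4/3}&\text{if }w>\ell.\end{cases}$$
In particular, a polynomial sample size requires $\Omega(\ell)$ states, and no constant multiple of $\ell$ states attains the exponent $3$. The factor $e^{\Theta(\Lambda)}$ becomes bounded exactly when $w$ reaches the order of $\ell^{7/4}$. The proof builds on the description of Precision-Recall curves by likelihood ratio classifiers due to Simon, Webster and Rabin. It turns a test with few states into a nested sequence of polygons with few edges, and both bounds come from analysing such sequences.

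## 1. Introduction

The subject of this paper is the price, in samples, of running a statistical test with little memory. The basic instance is the *coin problem*. A learner reads independent signs of mean $+\gamma$ or $-\gamma$, keeps one of $w$ states between samples, and must identify the mean. With unlimited memory, $\Theta(\gamma^{-2})$ samples are necessary and sufficient. We ask for the sample complexity as a function of both $\gamma$ and $w$.

**Previous Work.** Testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970). The survey of Berg et al. (2023), which focuses on machines without a clock, stresses how little is known about whole sample-memory curves. Here the clock is free, so a test is a read-once branching program.

Brody and Verbin (2010) showed that $n$ samples cannot detect a bias below $(\log n)^{-O(w)}$. Steinberger (2013) found the exact exponent $w-2$ for constant $w$, and Cohen et al. (2014) extended his bound to dependent samples. Bounds of this form become trivial once $w$ exceeds about $\log n/\log\log n$. At the other end, Braverman et al. (2020) proved that polynomially many states are needed when $n$ is of order $\gamma^{-2}$.

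The closest result is due to Braverman, Garg and Zamir (2021). For $\gamma=n^{-a}$, they show that $O(\log n)$ states suffice if $a<1/3$, and that polynomially many are needed if $a>1/3$. This determines the number of *bits* of memory up to a constant factor. It does not give the sample size that goes with $\log n$ or polylogarithmically many states. Related recent work treats the information complexity of the problem (Kazemi and Jog, 2026) and streaming mean estimation (Wu et al., 2026).

Our tool comes from the evaluation of generative models. Sajjadi et al. (2018) compare two distributions through a Precision-Recall (PR) curve. Simon et al. (2019) showed that this curve is the lower envelope of the weighted errors of all classifiers, and that likelihood ratio classifiers attain it. On a space of $w$ states, the curve is therefore a polygon with at most $w+1$ edges. We follow this polygon along the stream.

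**Contributions and outline.** Section 2 collects some convex analysis. The contributions come in the following order.

- Section 3 states the sample-memory curve for all $w\ge3$.
- Section 4 associates a nested sequence of PR curves with a test.
- Section 5 proves the lower bound. Its main step shows that polygons with few edges lose efficiency at a definite rate per scale.
- Section 6 gives an algorithm that loses at the same rate.

## 2. Notions from standard convex analysis

Constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on the target error $\delta$ unless a subscript says otherwise.

**Definition 1.** A *polygon* is a convex piecewise affine function $U:\mathbb R\to\mathbb R$ with finitely many kinks.

- Its *staircase* is the curve $\{(x,\sigma):\sigma\in\partial U(x)\}$, which has two corners per kink. Distances along it are measured by $|x-x'|+|\sigma-\sigma'|$.
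- A *flag* of $U$ is a triple $(x,y,\sigma)$ with $y=U(x)$ and $\sigma\in\partial U(x)$.
- A *chain* is a finite sequence of polygons $U_0\le U_1\le\cdots$. A flag of a chain is a flag of a specified member.

The Legendre transform reverses order and sends the flag $(x,y,\sigma)$ to $(\sigma,x\sigma-y,x)$. The Moreau envelope $V(u)=\min_x\{U(x)+(u-x)^2/2\}$ preserves order, and at every flag
$$V(x+\sigma)=y+\sigma^2/2,\qquad V'(x+\sigma)=\sigma .\tag{1}$$
Thus $u=x+\sigma$ measures length along the staircase. Moreover $V''=0$ on its horizontal steps and $V''=1$ on its vertical steps.

**Definition 2.** A *tile* of height $H$ and sides $s$, $H/s$ is a set of triples of the form
$$|x-x_0|\le s,\qquad|\sigma-\sigma_0|\le H/s,\qquad|y-y_0-\sigma_0(x-x_0)|\le H .$$
It is *square* if its sides are equal. The *unit tile* is $[-1,1]^3$.

To *zoom* on this tile is to replace $U(x)$ by $(U(x_0+sx)-y_0-\sigma_0sx)/H$. Zooming sends chains to chains, tiles to tiles, and the given tile to the unit tile. It follows that if the three bounds are relaxed by a constant factor, the resulting set is covered by $O(1)$ tiles with the same sides.

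We also need the classical characterization of the convex order. For a concave piecewise affine $F$ on $[0,1]$ with $F(0)=F(1)=0$, let $\mu_F$ be the law of $\frac12+F'(S)$, where $S$ is uniform on $[0,1]$.

**Theorem 1** (see Blackwell, 1953). *If $F\le\tilde F$, there is a pair $p\sim\mu_F$, $\tilde p\sim\mu_{\tilde F}$ with $\mathbb E[\tilde p\mid p]=p$.*

## 3. Sample-memory curve

A *coin of bias $\theta$* is a $\pm1$ variable of mean $\theta$.

**Definition 3.** A *test* with $w$ states reads i.i.d. coins $X_1,\dots,X_n$. From a fixed $M_0$, it computes $M_t=f_t(M_{t-1},X_t)\in\{1,\dots,w\}$, and it accepts or rejects according to $M_n$. All maps may use fresh randomness. Its *error* is the average of the rejection probability under bias $\gamma$ and the acceptance probability under bias $-\gamma$. We write $n^*(\gamma,w)$ for the least $n$ at which error at most $\delta$ is achievable.

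The randomness can always be fixed without increasing this error.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Let $0<\gamma\le1/e$ and $w\ge3$. Put $\ell=\ln(1/\gamma)$, $n_0=\gamma^{-2}+\gamma^{-3}/w$, and*
$$\Lambda=w\gamma^{-1/(w-2)}\ \text{ if }w\le\ell,\qquad \Lambda=\ell^{7/3}w^{-4/3}\ \text{ if }w>\ell .$$
*Then*
$$c\,n_0\,e^{c\Lambda}\le n^*(\gamma,w)\le C\,n_0\,e^{C\Lambda}.$$

Comparing $\Lambda$ with $\ell$, $\varepsilon\ell$ and $1$ gives three thresholds.

**Corollary 1.** *As $\gamma\to0$:*

1. *$n^*\le\gamma^{-O(1)}$ if and only if $w=\Omega(\ell)$.*
2. *For fixed $\varepsilon\in(0,1)$, the least $w$ with $n^*\le\gamma^{-3-\varepsilon}$ is $\Theta(\varepsilon^{-3/4}\ell)$.*
3. *$n^*=\Theta(n_0)$ if and only if $w=\Omega(\ell^{7/4})$.*

When $\gamma$ is bounded away from $0$, both $n_0$ and $\Lambda$ are bounded, and so is $n^*$ by the three-state test at the end of Section 6. We therefore assume that $\gamma$ is small.

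## 4. Link with Precision-Recall curves

The precision of a pair $(P,Q)$ at slope $\lambda$ is $\alpha_\lambda(P,Q)=(\lambda P\wedge Q)(\Omega)$. Theorems 4 and 5 of Simon et al. (2019) state that
$$\alpha_\lambda(P,Q)=\min_{A}\{\lambda P(A^c)+Q(A)\},\tag{2}$$
and that a likelihood ratio classifier attains the minimum.

Run a nonconstant test on coins of some bias $\theta\in(-1,1)$. We apply (2) to the laws $P_t,Q_t$ of $M_t$ given that the test *eventually accepts* and given that it *eventually rejects*. Let $p_t=\mathbb P(\text{accept}\mid M_t)$. For $0<x<1$ and $\lambda=\frac{(1-x)p_0}{x(1-p_0)}$, the identity $2\min(a,b)=a+b-|a-b|$ gives
$$(1-x)p_0+x(1-p_0)\big(1-2\alpha_\lambda(P_t,Q_t)\big)=\mathbb E|p_t-x| .$$
So $x\mapsto\mathbb E|p_t-x|$ is the PR curve in other coordinates. Its edges are the likelihood ratio classifiers. A flag is a misclassification cost together with a classifier that is optimal for it. Since $p_t$ is a martingale, these polygons form a chain. The next lemma says that a good test moves this chain a long way.

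**Lemma 1.** *Suppose a test with $w$ states and $n$ samples has error at most $\delta$. Then there is a chain of polygons with at most $2w$ kinks each, and a family of at most $nw$ of its flags in the unit tile, with depths $d_v\in[0,1]$, such that:*

1. *$\sum_vd_v\ge c/\gamma$;*
2. *a tile of height $H/4$ contains at most one member of depth greater than $H$.*

*Proof.* Make the test deterministic, and let $\varphi(\theta)$ be its acceptance probability. Choose $|\theta|\le\gamma$ with $\varphi'(\theta)\ge(1-2\delta)/(2\gamma)$.

A *node* $v$ is a time $t<n$ together with a reachable state. Let $\pi_v$ be its probability and $x_v$ its conditional acceptance probability. Let $x_v^\pm$ be the acceptance probabilities of its two successors. Put
$$d_v=\pi_v\,\mathbb E\big[\,|p_{t+1}-p_t|\ \big|\ v\,\big]=\tfrac{1-\theta^2}2\,\pi_v|x_v^+-x_v^-|.$$
The first claim follows from $\varphi'(\theta)=\frac12\sum_v\pi_v(x_v^+-x_v^-)$.

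Pass from the law of $p_t$ to that of $p_{t+1}$ one node at a time. Each intermediate law has at most $2w$ atoms, and the functions $\mathbb E|p-x|$ form a chain. Processing $v$ raises the value at $x_v$ from some $y_v$ to $y_v+d_v$.

Let $\sigma_v$ be a subgradient at $x_v$ after this step. The step replaces the summand $\pi_v|x-x_v|$ by a $\pi_v$-Lipschitz convex function, so $\sigma_v$ is also a subgradient before the step. Attach the flag $(x_v,y_v,\sigma_v)$ to $v$. Every later node $v'$ satisfies
$$y_{v'}-y_v-\sigma_v(x_{v'}-x_v)\ge d_v .$$
In a tile of height $H/4$, the left side is at most $H$. ∎

It remains to count tiles. Call a flag *$(s,H)$-flat* if, on one side of it, its staircase travels a horizontal distance $s$ while moving vertically by at most $H/s$. Call it *$(s,H)$-steep* if this holds with the directions exchanged.

**Lemma 2.** *Let $0<H\le s\le1$. The $(s,H)$-flat and $(s,H)$-steep flags of a chain that lie in the unit tile are covered by $O(1/(sH))$ tiles of height $H$, with sides $s$ and $H/s$ in either order. All its flags in the unit tile are covered by $C_0H^{-3/2}$ square tiles of height $H$.*

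*Proof.* For a flat flag, the polygon $U_t$ stays within $H$ of the flag's tangent line on an interval of length $s$. This interval contains consecutive points $z,z'$ of $(s/2)\mathbb Z$, where $U_t=O(1)$. Group the flags by $z$ and by $\lfloor(U_t(z)+U_t(z'))/H\rfloor$. There are $O(1/(sH))$ groups.

Both $U_t(z)$ and $U_t(z')$ are monotone in $t$, so each varies by at most $H$ within a group. The tangent lines of a group thus agree up to $O(H)$ near $z$, and their slopes agree up to $O(H/s)$. Hence $O(1)$ tiles cover the group.

For steep flags, apply this argument to the Legendre transforms. The transform maps a tile into a tile with exchanged sides, relaxed by a factor $2$. Finally, for $s=\sqrt H$ every flag is flat or steep. ∎

## 5. Lower bound

Lemmas 1 and 2 already yield $nw\gtrsim\gamma^{-3}$. A cubic bound of the same nature, on the number of moves needed to spread mass along a line, appears in Paterson et al. (2009). To go further, we show that polygons with few corners need fewer tiles.

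**Lemma 3.** *For every $\xi>0$ there is $C_\xi$ such that the following holds for $L\ge C_\xi$ and $r=e^{-L}$. Take a finite family of flags of a chain in the unit tile. Let $k_v$ count the corners of the staircase of $v$ whose distance from $v$ lies in $[r^{1/3},1]$. Then at most $\xi r^{-3}$ tiles of height $r^2$, with sides at most $\sqrt r$, cover all but $C_\xi L^{-7/4}\sum_vk_v$ members of the family.*

The proof is in Appendix A. Applying the lemma repeatedly multiplies the savings.

**Theorem 3.** *For all $w\ge3$,*
$$n^*\ge c\,\gamma^{-3}w^{-1}\exp\big(c\,\ell\min(1,\ell/w)^{4/3}\big).$$

*Proof.* Put $\xi=1/(4e^2C_0)$. Put $L=A\max(1,w/\ell)^{4/3}$ for a large constant $A$, and let $r=e^{-L}$ and $m=\lfloor\ell/(2L)\rfloor$. Let $N(H)$ count the flags of Lemma 1 with depth greater than $H$. Lemma 2 gives $N(H)\lesssim H^{-3/2}$. We claim that
$$N(H)\lesssim e^{-m}H^{-3/2}\qquad\text{for }H\le\gamma.\tag{3}$$

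We may assume $m\ge1$, so that $m\ge\ell/(4L)$. Arrange the $N(H)$ flags in a tree of tiles of depth $m$, rooted at the unit tile. To define the children of a tile, zoom on it and apply Lemma 3 to the flags assigned to it. This gives at most $\xi r^{-3}$ *cheap* children. Assign the uncovered flags to at most $C_0r^{-3}$ *expensive* children, which are the square tiles of height $r^2$ from Lemma 2.

Each zoom multiplies distances along staircases by at least $r^{-1/2}$. For a given flag, each of the at most $4w$ corners is therefore counted at one level at most. The average number of expensive levels per flag is thus at most $4wC_\xi L^{-7/4}$, which is at most $m/4$ for large $A$.

So at least half of the flags have at most $m/2$ expensive levels. They occupy at most
$$2^m(\xi C_0)^{m/2}r^{-3m}=e^{-m}r^{-3m}$$
leaves. A leaf has height $r^{2m}\ge H$. By Lemmas 1 and 2 it holds $O(r^{3m}H^{-3/2})$ of the flags. This proves (3).

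Consequently,
$$\frac c\gamma\le\int_0^1N(H)\,dH\lesssim\gamma^{-1/2}+\int_0^\infty\min(nw,e^{-m}H^{-3/2})\,dH\lesssim\gamma^{-1/2}+(nw)^{1/3}e^{-2m/3}.$$
For small $\gamma$, this gives $nw\gtrsim\gamma^{-3}e^{2m}$. ∎

Pinsker's inequality gives $n^*\gtrsim\gamma^{-2}$, and $\Lambda$ is bounded when $w\ge1/\gamma$. The lower bound of Theorem 2 is thus proved whenever $\Lambda=O(\ell)$.

For fewer states we refine the restriction method of Brody and Verbin (2010) and Steinberger (2013). The added point is that a restriction which removes a state also shortens the program.

**Theorem 4.** *For all $w\ge3$, $\ \max\big(1,\frac{\ln n^*}{w-2}\big)\ge c\,\gamma^{-1/(w-2)}$.*

*Proof.* Call a deterministic test *monotone* if all its maps $f_t(\cdot,x)$ and its output map are nondecreasing. We first recall why an optimal test can be taken monotone (Cover et al., 1976; Brody and Verbin, 2010).

Proceed for $t=1,\dots,n$ in turn. Suppose a value of $(M_{t-1},X_t)$ has probabilities $q_\pm$ under the biases $\pm\gamma$. Sending it to a state with acceptance probabilities $a_\pm$ contributes $q_+a_+-q_-a_-$ to the advantage. Send it to a maximizer. As in (2), the maximizer can be chosen by intervals of the likelihood ratio $q_+/q_-$. Number the reachable states in the order of these intervals, and end with a likelihood ratio threshold. The resulting test is monotone.

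Fix $|\theta|\le1/2$. A sample is *pivotal* if flipping it changes the output. Let $I(n,w)$ be the largest expected number of pivotal samples of a monotone test with at most $n$ samples. We show that, for $0<\nu\le1$,
$$I(n,w)\le4(C/\nu)^{w-2}n^\nu.\tag{4}$$

Absorb every step whose two maps coincide into the following step. At each remaining step, at least one value of the sample is *collapsing*, meaning that its map has at most $w-1$ images. Indeed, there is only one increasing bijection. For $w=2$, sample $t$ is then pivotal with probability at most $(3/4)^{n-t}$, which gives (4).

For $w\ge3$, count the output as a collapsing step at time $n+1$. Let $t+R_t$ be the first time after $t$ at which a collapse occurs. Fix $b\in\{1,2,4,\dots\}$ and a residue class modulo $b+1$.

Draw the samples outside the class. They determine which $t$ in the class satisfy $b/2<R_t\le b$. Leave these samples free and draw the others. A collapse follows each free sample before the next one, so the restricted test is monotone with $w-1$ states. Its expected length is at most $n(3/4)^{\lfloor b/2\rfloor}$.

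Sum over $b$ and over the classes. Induction and Jensen's inequality give
$$I(n,w)\le4(C/\nu)^{w-3}n^\nu\sum_{b=1,2,4,\dots}(b+1)(3/4)^{\nu\lfloor b/2\rfloor}.$$
The sum is $O(1/\nu)$, which proves (4).

For a test of error at most $\delta$, some $\theta$ has $c/\gamma\le\varphi'(\theta)\le I(n,w)$. Taking $\nu=\min(1,(w-2)/\ln n)$ in (4) concludes. ∎

If $\Lambda\ge A\ell$ for a large constant $A$, then $w\le\ell$ and $\gamma^{-1/(w-2)}\ge A$. Theorem 4 gives $\ln n^*\ge c\Lambda\ge\ln n_0+c\Lambda/2$. The lower bound of Theorem 2 is complete.

## 6. Algorithm

We now reverse the construction of Section 4: we design nested polygons and read a test off them. A *reading node* is a time and state whose transition depends on the sample.

**Theorem 5.** *There is $c_0>0$ such that, for $1\le W\le G$ and $\gamma\le c_0/G$, some test turns coins of bias $\pm\gamma$ into one coin of bias $\pm G\gamma$. It uses $O(W+\ln^{7/4}G)$ states, $O(G^3/W)$ samples and $O(G^3)$ reading nodes.*

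The next five paragraphs prove this theorem. We work with the concave curves of Theorem 1, which are ROC curves up to an affine map.

**Subdividing a bump.** Let $B$ be the quadratic B-spline with knots $0,1,2,3$. It is positive on $(0,3)$, at most $3/4$, and at least $1/2$ on $[1,2]$. It satisfies the subdivision identity behind the algorithm of Chaikin (1974):
$$B=\mathcal SB,\qquad \mathcal Sf(z)=\tfrac14\sum_{i=0}^3\tbinom3if(2z-i).$$
Fix a smooth $\Psi:\mathbb R\to[0,1]$ that is supported in $[-1,4]$ and equals $1$ on $[-\frac12,\frac72]$. Outside $(0,3)$ we have $\mathcal S\Psi\le1/4$. By continuity, there is a constant $A_1\ge1$ with
$$A_1B+\Psi-\mathcal S\Psi\ge\tfrac12\quad\text{on }[-\tfrac12,\tfrac72].$$

Let $K=2^{k_0}\in[AG,2AG]$, where $k_0$ is an integer and $A$ is a large constant. With $c_1$ a small constant, put
$$\eta=c_1k_0^{-1/2},\qquad\zeta=1/(2A_1k_0).$$
Let $\kappa\ge(\eta\zeta)^{-1/2}$ and $W'\ge\max(W,\kappa)$ be the least such powers of two. Then $\kappa=O(k_0^{3/4})$. Write $K=2^kW'$, so that $1\le k\le k_0$. Finally, put $\rho_j=2^{-j-3}$, $a_j=1-j/(2k_0)$ and $\Delta=\rho_k/W'=1/(8K)$.

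Consider $\lfloor c_2/\eta\rfloor$ trees of depth $k$, where $c_2$ is a small constant chosen before $c_1$. Each root has position $1/4$. A vertex $\omega$ of level $j<k$ and position $x_\omega$ has eight children, at positions $x_\omega+i\rho_{j+1}$ for $i=0,1,1,1,2,2,2,3$. Each vertex $\omega$, of level $j\le k$, carries the bump
$$g_\omega(x)=\eta\rho_j^2\,(a_jB+\zeta\Psi)\big((x-x_\omega)/\rho_j\big),$$
which is supported in $I_\omega=x_\omega+\rho_j[-1,4]$. The children's bumps are supported in $x_\omega+\rho_j[-\frac12,\frac72]$. On that interval,
$$g_\omega-\sum_{\omega'\text{ child of }\omega}g_{\omega'}\ge\eta\zeta\rho_j^2/2.\tag{5}$$

> **Algorithm 1: construction of the nested polygons.**
>
> Start from $F(x)=x(1-x)/2$ and the stored points $(0,0)$, $(1,0)$. The current polygon is the upper concave hull of the stored points. Call `sweep` on each root in turn.
>
> **Procedure** `sweep`$(\omega)$, with $\omega$ at level $j$:
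>
> 1. Put $F_\omega=F$. Call $\omega$ *safe* if $|F_\omega''+1|\le1/4$ a.e. on $I_\omega$.
> 2. If $\omega$ is safe and $j<k$, sweep its children, in the listed order or its reverse.
> 3. If $\omega$ is safe and $j=k$, store the points of $F$ above $\Delta\mathbb Z\cap(x_\omega+\rho_k[0,3])$. Then run $R=\lceil8\eta W'^2\rceil$ rounds. In each round, add $R^{-1}\eta\rho_k^2a_kB((x-x_\omega)/\rho_k)$ to $F$, lift the even grid points to the new $F$, and then lift the odd ones.
> 4. Set $F=F_\omega+g_\omega$. Store its points above $(\rho_j/\kappa)\mathbb Z\cap I_\omega$. Drop the points stored in steps 2 and 3. A root also drops the points of the previous root.

**The polygons are nested.** For small $c_2$, every root is entered with $|F''+1|\le1/8$. On the window of a safe vertex, its own bump, its children's bumps and its rounds each alter $F''$ by $O(\eta)$. Unsafe vertices make no recursive calls. Hence $|F''+1|\le1/2$ throughout.

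The function $F$ only increases, so all stored points stay on or below it. It never changes near $0$ and $1$, so the polygons have slopes in $[-\frac12,\frac12]$.

In step 4, the chords between the new points are within $\frac3{16}(\rho_j/\kappa)^2<\eta\zeta\rho_j^2/2$ of $F$. The points from steps 2 and 3 lie at least $\eta\zeta\rho_j^2/2$ below $F$. This follows from (5), or from the term $\zeta\Psi$ at a leaf. So the polygon never decreases. At most $O(k\kappa+W')=O(W+\ln^{7/4}G)$ points are stored at any time.

In step 3, all previously stored abscissas belong to $\Delta\mathbb Z$. Each lift is at most $\Delta^2/8$, while the second differences of $F$ on this grid are at most $-\Delta^2/2$. The broken line through the grid points therefore stays strictly concave, and it coincides with the polygon on their interval. Above $x_\omega+\rho_k[1,2]$, each lift is at least $\Delta^2/36$.

**Half of the leaves run step 3.** Choose the orders in step 2 by independent fair signs. Step 4 makes the exit curve independent of safety, so the entry curve $F_\omega$ can be defined for every vertex, visited or not.

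Fix a branch $\omega_0,\dots,\omega_k$. The difference $F_{\omega_i}-F_{\omega_{i-1}}$ is the sum of the bumps of the siblings that precede $\omega_i$. Its second derivative is
$$\tfrac12(g''_{\omega_{i-1}}-g''_{\omega_i})+\epsilon_i\phi_i+O(\eta\zeta).$$
Here the $\epsilon_i$ are independent fair signs. The functions $\phi_i=O(\eta)$ are deterministic and constant on the cells of $\rho_i\mathbb Z$. The first term telescopes, so
$$F''_{\omega_j}=F''_{\omega_0}+\sum_{i\le j}\epsilon_i\phi_i+O(\eta).$$

Fix a non-dyadic $x^*\in I_{\omega_k}$. Form three martingales in $j$ by evaluating $\phi_i$ on the cell of $x^*$, on its left neighbour, and on its right neighbour.

A point $x\in I_{\omega_j}$ is within $5\rho_j$ of $x^*$. For $i\le j-3$, it shares the cell of $x^*$ up to some level, and afterwards lies in the neighbouring cell on a fixed side. Thus $\sum_{i\le j}\epsilon_i\phi_i(x)$ is a value of the first martingale, plus an increment of one of the others, plus $O(\eta)$.

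Each martingale has variance $O(k\eta^2)=O(c_1^2)$. For small $c_1$, Kolmogorov's inequality shows that the whole branch is safe with probability at least $1/2$. Fix orders for which at least half of the leaves run step 3.

**From polygons to a test.** Theorem 1 turns the successive polygons into a Markov martingale $p$ in $[0,1]$, started at $1/2$. Its states are the edges of the current polygon. The test follows this martingale and finally accepts with probability $p$.

When even points are lifted, we use an explicit transition. Lifting a point by $\beta$ moves the values of its two edges, each of probability $\Delta$, outwards by $\beta/\Delta$. Each old value jumps to one of the two new values, with its mean preserved. For points above $x_\omega+\rho_k[1,2]$, every such jump has size at least $\Delta/36$.

These states are the reading nodes. If the upward jump has probability $q$, the test takes it with probability $q+X\min(q,1-q)$, where $X$ is the sample of the round. All other transitions use private randomness and are merged with neighbouring steps.

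Under bias $0$ this reproduces the martingale. Under bias $\pm\gamma$, each reading adds a drift of that sign and of size at least $\gamma\Delta/72$. The number of samples is $O(\eta^{-1}8^kR)=O(K^3/W')$, and the number of reading nodes is $O(K^3)$.

**The bias of the output.** Let $T$ be the number of reading nodes visited. Under bias $0$, each round is read with probability at least $\rho_k$, so $\mathbb E_0T\gtrsim K^2$.

Each reading adds variance $\Omega(K^{-2})$ to a martingale in $[0,1]$. From any state, the expected number of further readings is therefore at most $C_1K^2$. For $T_0=\lceil2C_1K^2\rceil$, Markov's inequality gives
$$\mathbb E_0(T-T_0)_+\le C_1K^2\,\mathbb P_0(T\ge T_0)\le\tfrac12\mathbb E_0T .$$

The variable $\min(T,T_0)$ depends only on the private randomness and on the first $T_0$ coins read. Changing their bias from $0$ to $\pm\gamma$ changes their law by at most $\gamma\sqrt{T_0}$ in total variation. Hence $\mathbb E_{\pm\gamma}T\gtrsim K^2$ when $\gamma\le c/K$.

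The acceptance probability is thus at least $\frac12+cK\gamma$ under bias $\gamma$, and at most $\frac12-cK\gamma$ under bias $-\gamma$. Here $c$ does not depend on $A$. For large $A$, randomizing the output makes these probabilities exactly $(1\pm G\gamma)/2$. This proves Theorem 5. ∎

**Composing amplifiers.** An outer test can be fed with the outputs of an inner one. At each outer step, give each reading node its own time slot, and run the inner test in that slot only if the outer test is at that node. This takes at most $2w_{\rm out}+w_{\rm in}$ states. The number of samples is that of the inner test times the number of outer reading nodes. Recursion without a stack is also the principle of the construction of Braverman, Garg and Zamir (2021).

Take large constants $A_2$ and then $A_3$. Suppose $w\ge A_3\ell$, and put
$$W=\min(w/A_2,\ c_0/\gamma),\qquad m=\lceil A_2^{4/3}\Lambda\rceil,\qquad G=\big(c_0/(\gamma W)\big)^{1/m}.$$
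Use Theorem 5 first with gain $WG$ and parameter $W$, and then $m-1$ times with gain $G$ and parameter $1$. The resulting coin has bias $\pm c_0$. A majority of $O(1)$ such coins has error at most $\delta$.

Since $\ln G\le\ell/m$, the number of states is
$$O\big(W+m+\ell^{7/4}m^{-3/4}\big)=O(w/A_2)\le w .$$
The number of samples is at most $C^m\gamma^{-3}/W\le Cn_0e^{C\Lambda}$.

**Few states.** In the remaining range we use AND-OR amplification (Valiant, 1984; Amano, 2009; Steinberger, 2013), with constants that are uniform in $w$.

Suppose a procedure signals an event with probability $p\le3/4$ under one hypothesis, and with probability at most $(1-z)p$ under the other. A single coin gives such a procedure with one state and $z=\gamma$.

Repeat the procedure $\lceil b/p\rceil$ times. If no event occurred, signal with probability $1/2$. This costs one more state. The two new probabilities are at least $e^{-2b-3}$, and the smaller is at most $e^{-bz}$ times the larger. So $z$ becomes at least $\min(bz,1)/2$.

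Take $b=A\gamma^{-1/(w-2)}$ and do this $w-2$ times. The ratio of the two probabilities is then at most $e^{-A/2}$. With the last state, check whether the event occurs in $\lceil\ln(1/\delta)/p\rceil$ repetitions. For large $A$, both errors are at most $\delta$. The number of samples is $e^{O(wb)}$.

This is the required bound for $w\le\ell$. For $\ell<w<A_3\ell$, use only $\lfloor\ell\rfloor$ states, which takes $e^{O(\ell)}=e^{O(\Lambda)}$ samples. Theorem 2 is proved.

## 7. Discussion and future work

We have followed the PR curve of the memory state of a test, conditioned on its final answer. This has given the sample-memory curve of the coin problem for every number of states from three upwards.

**Discussion.** The construction suggests where the exponent $7/4$ comes from. Bumps of relative size $\eta$ make the curvature perform a random walk across the $\ell$ scales, which forces $\eta^2\ell\lesssim1$. Storing $\kappa$ points per scale wastes a fraction $1/(\eta\kappa^2)$ of each bump, which forces $\ell\lesssim\eta\kappa^2$. Together these give $\kappa\gtrsim\ell^{3/4}$. Lemma 3 shows that no other strategy avoids this conflict.

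Theorem 2 determines $n^*$ up to a constant factor when $w\gtrsim\ell^{7/4}$. Below that threshold it determines $\ln(n^*/n_0)$ up to a constant factor, which is weaker than determining $n^*$ itself.

**Perspectives.** The exact exponent of $n^*$ when $w$ is a fixed multiple of $\ell$ remains open. So does the dependence on a vanishing error $\delta$ in the same range of $w$.

## Appendix A. Proof of Lemma 3

Keep only the part of the chain between the first and last polygons that carry a flag of the family. Let $V_t$ be their Moreau envelopes, interpolated linearly to real $t$. Then $\dot V\ge0$ and $0\le V''\le1$. By (1) at the two extreme times, and then by monotonicity and convexity, $V_t$ and $V_t'$ are $O(1)$ on $[-9,9]$. A flag $v$ has a time $t_v$ and a position $u_v=x_v+\sigma_v\in[-2,2]$.

Define the average curvature
$$D_h(t,u)=\frac{V_t(u+h)-2V_t(u)+V_t(u-h)}{h^2}\in[0,1].$$
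Abbreviate $D=D_h(t,u)$, $D^\pm=D_h(t,u\pm h)$ and $\bar D=D_{2h}(t,u)$. Put
$$\beta_h^2=\tfrac12(D^+-D^-)^2+4(\bar D-D)^2,\qquad \mathcal E_h(u)=\int\beta_h(t,u)^2\,\dot V_t(u)\,dt .$$

**Step 1: an energy bound.** We claim that
$$\int_0^1\int_{-5}^5\mathcal E_h(u)\,du\,\frac{dh}h\lesssim1.\tag{6}$$
This estimate is similar in spirit to the packing condition of Naor and Young (2022), but it has a short direct proof.

Since $4\bar D=D^-+2D+D^+$,
$$(D^+)^2+(D^-)^2-2D^2=\beta_h^2+4(\bar D^2-D^2).\tag{7}$$
Let $\chi$ be $1$-Lipschitz with values in $[0,1]$, equal to $1$ on $[-5,5]$ and to $0$ outside $[-6,6]$. Then
$$\frac d{dt}\,\frac{h^2}3\int\chi D^3\,du=\int\dot V\Big[\chi(u+h)(D^+)^2+\chi(u-h)(D^-)^2-2\chi(u)D^2\Big]du .$$
Integrate in $t$, and replace $\chi(u\pm h)$ by $\chi(u)$. This shows that the left side of (7) has integral $O(h)$ against $\chi\dot V\,du\,dt$, a measure of mass $O(1)$.

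Now integrate against $dh/h$ over $[h_0,1]$. The term $\bar D^2-D^2$ telescopes to at most $\ln2$ in absolute value. Letting $h_0\to0$ gives (6).

**Step 2: three kinds of flags.** Fix a small $\varepsilon>0$, and take $L$ large in terms of $\varepsilon$. Put $\eta=(\varepsilon L)^{-1/2}$, and choose an integer $J$ with
$$\kappa=2^J\in[\tfrac12\varepsilon^3L^{3/4},\ \varepsilon^3L^{3/4}].$$
Draw $h\in[r^{1/4},\frac12]$ with density proportional to $1/h$, and put $\tau=\eta h^2$. Then $r\le\min(\tau,h/\kappa,\sqrt\varepsilon h)$. For every fixed $a\le1$, (6) gives
$$\mathbb E\int_{-5}^5\mathcal E_{ah}(u)\,du\lesssim1/L.\tag{8}$$

Call $v$ *spoiled* if its staircase has a corner whose distance from $v$ is within $2h/\kappa$ of $h$. This has probability $O(k_v/(\kappa L))$. Spoiled flags will be left uncovered.

Call $v$ *unbalanced* if $D_h(t_v,u\pm h)\notin[2\varepsilon,1-2\varepsilon]$ for one of the signs and some $u$ with $|u-u_v|\le r$. Suppose for instance that $D_h(t_v,u+h)<2\varepsilon$. Since $0\le V''\le1$,
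$$\tfrac12\Big(\int_u^{u+h}V''\Big)^2\le\int_u^{u+h}(z-u)V''(z)\,dz\le2\varepsilon h^2 .$$
Hence $\int_{u_v}^{u_v+h}V''\le3\sqrt\varepsilon h$. So $v$ is $(s,H)$-flat with $s=h/2$ and $H=\frac32\sqrt\varepsilon h^2$. In the other cases it is likewise flat or steep.

Apply Lemma 2 with these parameters, zoom on each resulting tile, and apply it again. This covers all unbalanced flags by
$$O\Big(\frac1{sH}\Big(\frac H{r^2}\Big)^{3/2}\Big)=O(\varepsilon^{1/4}r^{-3})$$
tiles of height $r^2$. Their sides are $O(\varepsilon^{-1/4}r)\le\sqrt r$.

Call the remaining flags *regular*. Define the sets of times
$$\mathcal P(u)=\{t:\ D_{h/\kappa}(t,u)\in\{0,1\},\ D_h(t,u)\in[2\varepsilon,1-2\varepsilon]\},$$
$$\mathcal T(u)=\mathcal P(u+h)\cap\mathcal P(u-h).$$
If $v$ is regular and $|u-u_v|\le r$, then $t_v\in\mathcal T(u)$.

A *band* is an interval $[i\tau,(i+1)\tau)$ with $i\in\mathbb Z$. Let $N_{\mathcal P}(u)$ count the bands that contain $V_t(u)$ for some $t\in\mathcal P(u)$. Define $N_{\mathcal T}(u)$ in the same way.

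**Step 3: few bands meet $\mathcal P(u)$.** Fix $|u|\le4$. Put $s_j=2^jh/\kappa$ and $b_j=\varepsilon2^{-j/4}/8$, so that $s_J=h$ and $\sum_j b_j\le\varepsilon$.

Take $t_0\in\mathcal P(u)$ with $D_{s_0}(t_0,u)=1$. We try to build times $t_0\le t_1\le\dots\le t_J$ with $D_{s_j}(t_j,u)\ge1-\sum_{i<j}b_i$.

From $t_j$, wait until $V(u)$ has risen by $b_js_j^2/4$. The values $V(u\pm s_j)$ do not decrease, so $D_{s_j}$ drops by at most $b_j/2$ during this wait. If $|D_{2s_j}-D_{s_j}|\le b_j/2$ at some moment of the wait, take that moment as $t_{j+1}$. There are three possible outcomes.

1. No such moment occurs at stage $j$. Then $\beta_{s_j}\ge b_j$ throughout the wait. An amount at least $b_j^3s_j^2/4$ of $\mathcal E_{s_j}(u)$ is spent while $V(u)$ is within $b_js_j^2$ of $V_{t_0}(u)$.
2. We reach $t_J$. Then $D_h$ has increased by at least $\varepsilon$. So $V(u+h)+V(u-h)$ has risen by at least $\varepsilon h^2$, while $V(u)$ has risen by at most $b_Jh^2$.
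3. The chain ends first. Then $V_{t_0}(u)$ is within $b_Jh^2$ of its final value.

The case $D_{s_0}(t_0,u)=0$ is symmetric: replace $V$ by $u^2/2-V$ and reverse time.

A given height is within distance $a$ of $O(1+a/\tau)$ bands. The total rise of $V(u\pm h)$ is $O(1)$. Counting the bands for each outcome gives
$$\tau N_{\mathcal P}(u)\lesssim\sum_{j<J}\frac{\tau+b_js_j^2}{b_j^3s_j^2}\,\mathcal E_{s_j}(u)+\frac{\tau+b_Jh^2}{\varepsilon h^2}.$$
The coefficient of $\mathcal E_{s_j}(u)$ is $O\big(\varepsilon^{-3}(\eta\kappa^22^{-5j/4}+2^{j/2})\big)$. By (8), for large $L$,
$$\mathbb E\int_{-4}^4\tau N_{\mathcal P}(u)\,du\lesssim\frac{\eta\kappa^2+\sqrt\kappa}{\varepsilon^3L}+\frac\eta\varepsilon+\kappa^{-1/4}\lesssim\varepsilon.\tag{9}$$

**Step 4: few bands meet $\mathcal T(u)$.** Fix $|u|\le3$. Call a time *quiet* if $\beta_h(t,u)\le\eta$. Call a band quiet if it contains $V_t(u)$ at a quiet time. At most $2+\mathcal E_h(u)/(\eta^2\tau)$ of the visited bands are not quiet.

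At a quiet time, $|D^+-D|\le2\beta_h\le2\eta$. Hence the increment $g=V_{t'}-V_t\ge0$ between two quiet times satisfies
$$|g(u+2h)-3g(u+h)+3g(u)-g(u-h)|\le4\tau .$$
If $g(u)\ge3\tau$, it follows that $\max(g(u+h),g(u-h))\ge\tau$.

List in increasing order the quiet bands counted by $N_{\mathcal T}(u)$. Pick a time of $\mathcal T(u)$ from every sixth band. Between consecutive picks there are two quiet times with $g(u)\ge3\tau$. So at each pick, $V(u+h)$ or $V(u-h)$ is in a new band. Every pick belongs to both sets $\mathcal P(u\pm h)$. Therefore
$$N_{\mathcal T}(u)\le6N_{\mathcal P}(u+h)+6N_{\mathcal P}(u-h)+2+\frac{\mathcal E_h(u)}{\eta^2\tau}.$$
By (8) and (9), and since $1/(\eta^2L)=\varepsilon$,
$$\mathbb E\int_{-3}^3\tau N_{\mathcal T}(u)\,du\lesssim\varepsilon.\tag{10}$$

**Step 5: covering the regular flags.** Group these flags by the two integers
$$i=\lfloor u_v/r\rfloor\qquad\text{and}\qquad\big\lfloor\big(V_{t_v}(ir)+V_{t_v}(ir+r)\big)/r^2\big\rfloor .$$
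Use monotonicity in $t$ and $0\le V''\le1$. On $[ir,ir+r]$, the functions $V_{t_v}$ of a group agree up to $O(r^2)$, and their derivatives agree up to $O(r)$. By (1), two flags of a group have $x'-x=O(r)$, $\sigma'-\sigma=O(r)$, and
$$y'-y-\sigma(x'-x)=V_{t'}(u')-V_t(u)-\sigma(u'-u)-\tfrac12(\sigma'-\sigma)^2=O(r^2).$$
So $O(1)$ square tiles of height $r^2$ cover a group.

Now fix $i$ and any $u\in[ir,ir+r)$. Every regular flag with this $i$ has $t_v\in\mathcal T(u)$. Also, $V_{t_v}(ir)+V_{t_v}(ir+r)$ is within $O(r)=O(\tau)$ of $2V_{t_v}(u)$. There are thus $O(\tau N_{\mathcal T}(u)/r^2)$ groups with this $i$. Average over $u$ and sum over $i$. By (10), the expected number of groups is $O(\varepsilon r^{-3})$.

By Markov's inequality, some $h$ makes both the number of groups and the number of spoiled flags at most three times their expectations. For this $h$, a collection of $O(\varepsilon^{1/4}r^{-3})$ tiles covers all but $O(\varepsilon^{-3}L^{-7/4}\sum_vk_v)$ flags. Choosing $\varepsilon$ small in terms of $\xi$ proves the lemma. ∎
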